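\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cyc}{cyc}

\title{On the partition function of reentrancy-free semantic parsers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph-based semantic parser defines a distribution over well-typed trees whose partition function is intractable in general. We show that, for a fixed grammar, the cost of approximating it is governed by the ratio $R$ between the largest and the smallest arc weight. For sentences of $n$ words and arbitrary tag scores, we prove that:
(1) an entropic version of the parser's linear relaxation gives the log-partition function in polynomial time, with additive error $O(R\log(2R)\log n)$;
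(2) estimation with relative error $\varepsilon$ and approximate sampling take randomized time $n^{O(R\log 2R)}$ times a polynomial in the input length and $1/\varepsilon$, which is polynomial for bounded $R$.
For $R=n^\gamma$ with $0<\gamma\le1$, the first bound is optimal up to a factor $O(\log^2 n)$ unless P${}={}$NP, already for a grammar with two tags. The absence of reentrancy is essential. For a fixed grammar in which some entities have two parents, even an error of $\delta n$ is NP-hard to achieve at every such $\gamma$, for a constant $\delta>0$.
\end{abstract}

\section{Introduction}

A semantic parser maps a sentence to a program. In the graph-based approach of Petit and Corro (2023), some words are tagged with predicates or entities, and arcs link each predicate to its arguments. The result must be a tree that respects the types and valencies of a grammar. Arcs may cross, so this search space contains structures that span-based parsers miss. The price is that finding the best structure is NP-hard.

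Training by maximum likelihood requires the partition function $Z$, the total weight of all valid structures. In ordinary non-projective dependency parsing, $Z$ is a determinant (Koo et al., 2007; Smith and Smith, 2007; McDonald and Satta, 2007). With valencies, it already counts Hamiltonian paths for a grammar with two tags. Petit and Corro therefore replace $\log Z$ with a bound that treats each word separately and ignores the valency constraints. They point out that a loss of this kind need not be Bayes consistent (Corro, 2023). This leaves open how closely a tractable objective can follow the true likelihood.

We answer this question for fixed grammars, up to logarithmic factors, in terms of the ratio $R$ between the largest and the smallest arc weight. The tag scores may be arbitrary, and may include hard lexical constraints. The sentence length $n$ enters the error only through its logarithm. We prove four results:
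\begin{itemize}
\item Concave programs give $\log Z$ in polynomial time with error $O(R\log(2R)\log n)$ (Theorem~\ref{th:main});
\item For a grammar with two tags and $R=n^\gamma$, $0<\gamma\le1$, an error of a small constant times $R$ is NP-hard to achieve (Theorem~\ref{th:hard});
\item For a grammar in which some entities have two parents, the unavoidable error at the same values of $R$ is linear in $n$ (Theorem~\ref{th:reent});
\item Without reentrancy, $Z$ has a fully polynomial randomized approximation scheme (FPRAS) for every bounded $R$ (Theorem~\ref{th:fpras}).
\end{itemize}
The first two results locate a threshold. If the arc scores lie in an interval of length $(1-\eta)\log n$, with $\eta>0$ fixed, the log-likelihood per word can be computed with vanishing error. At length $\log n$ this becomes NP-hard.

\section{Graph-based semantic parsing}

\textbf{Notations and definitions.} Words are numbered $1,\dots,n$, with $n\ge2$. Logarithms are natural. For a nonnegative vector $x$ we write $H(x)=-\sum_jx_j\log x_j$, and $\KL$ denotes the Kullback--Leibler divergence. The grammar is fixed. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on the grammar.

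\subsection{Semantic grammar and anchored ASTs}

A grammar has a finite set $E$ of tags. Each tag has a type and a list of typed argument slots. Tags without slots are entities, and the others are predicates. An abstract syntax tree (AST) is a rooted tree of tagged nodes in which each slot holds one child of the required type. An \emph{anchored AST} places these nodes on distinct words. The remaining words receive the extra tag $\emptyset$.

Giving tag $e\in E\cup\{\emptyset\}$ to word $i$ has a score $\mu_{ie}\in\mathbb R\cup\{-\infty\}$. Each arc has a finite score, which may depend on its slot and on the words and tags at both ends. The root of the AST also receives an arc, from an artificial root. The weight of an anchored AST is the exponential of its total score. We let $Z$ be the sum of these weights, and assume $Z>0$.

Petit and Corro do not order arguments of the same type. We recover their partition function by subtracting $\sum_t\log(f_{et}!)$ from $\mu_{ie}$, where $f_{et}$ is the number of slots of type $t$ in tag $e$.

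An instance has \emph{ratio} $R\ge1$ if its arc scores lie in an interval of length $\log R$. Each node has one incoming arc, so a constant can be moved from the arc scores to the tag scores. We may therefore assume that the arc weights, that is, the exponentials of the arc scores, lie in $[1,R]$. We set
\[
\Delta=R\log(2R)\log n.
\]

\subsection{Taggings and wirings}

A count vector $c=(c_e)_{e\in E\cup\{\emptyset\}}$ with sum $n$ is \emph{admissible} if some AST has exactly $c_e$ nodes with tag $e$ for each $e\in E$. There are $n^{O(1)}$ admissible vectors, and dynamic programming lists them. Each one determines the number $k=n-c_\emptyset$ of nodes and the number $r_t$ of nodes of type $t$. It also determines the type $t_0$ of the root, which is the only type with more nodes than slots.

Fix such a vector. An \emph{item} is a pair $a=(i,e)$ with $e\in E$. A \emph{port} $p$ is a slot of an item, or the root port, which has type $t_0$. For a port and an item of the same type, $A_{pa}\in[1,R]$ is the weight of the arc between them. If they lie on the same word, no anchored AST uses this arc, and we give it the mean of the other arc scores. Sums over $p$ and $a$ always pair ports with items of the same type.

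Consider the transportation polytope
\[
\mathcal P_c=\Big\{x\ge0:\ \textstyle\sum_ex_{ie}=1\text{ for all }i,\ \ \sum_ix_{ie}=c_e\text{ for all }e\Big\}.
\]
We write $x_p=x_a$ when $p$ is a port of the item $a$, and $x_p=1$ for the root port. The ports of type $t$ and the items of type $t$ then both have total mass $r_t$.

The vertices $X$ of $\mathcal P_c$ are the \emph{taggings} with counts $c$. A \emph{wiring} of $X$ is a type-preserving bijection from the ports that $X$ selects to the items that it selects. It gives each tagged word one parent. The anchored ASTs are exactly the wirings without cycles.

\subsection{Mathematical program}

For each admissible $c$, define
\begin{align*}
\Phi_c^*=\max_{x,g}\quad&\mu^\top x+\sum_{p,a}g_{pa}\log A_{pa}+\sum_{p,a}g_{pa}\log\frac{x_p}{g_{pa}}-\sum_ix_{i\emptyset}\log x_{i\emptyset}\\
\text{s.t.}\quad&x\in\mathcal P_c,\qquad g\ge0,\qquad\sum_ag_{pa}=x_p,\qquad\sum_pg_{pa}=x_a.
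\end{align*}
A score $\mu_{ie}=-\infty$ forces $x_{ie}=0$, and an infeasible program has value $-\infty$. The last two constraints are the valency and single-head constraints of Petit and Corro, written slot by slot. Their connectivity constraints are omitted.

The function $(x,g)\mapsto g\log(x/g)$ is concave. The ellipsoid method therefore solves this program to additive error $1$ in time polynomial in the input length (Gr\"otschel et al., 1988). Our estimate of $\log Z$ is
\[
\Psi=\log\sum_{c\text{ admissible}}\exp\big(\Phi_c^*-(n-c_\emptyset)\big).
\]

\section{Training objective functions}

\subsection{Accuracy of the concave program}

The separable bound can have linear error even when $R=1$. Take one unary predicate and one entity of the same type, and set all scores to zero. Then $Z\le e\,n!$, whereas the separable bound on $\log Z$ is at least $n\log n$. The error of $\Psi$ is logarithmic for every bounded $R$.

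\begin{theorem}\label{th:main}
For every fixed grammar, every instance with ratio $R$ and arbitrary tag scores satisfies
\[
|\log Z-\Psi|\le C\,R\log(2R)\log n.
\]
\end{theorem}

All proofs are given in Appendix~\ref{app}. For this theorem we first fix the tagging, and show that matrix scaling estimates the weight of its acyclic wirings. We then compare the sum over taggings with the best fractional tagging. The upper bound is the delicate direction, because tags can be strongly correlated under the model. We handle it by passing to a distribution that maximizes the free energy minus a logarithmic penalty on correlation.

The function $\Psi$ is convex in the scores. Subtracting the score of the gold structure thus gives a convex loss within $C\Delta$ of the negative log-likelihood. Suppose that we minimize this loss over any family of scorers with ratio $R$, on sentences of length at most $n$. The average log-likelihood of the minimizer is then within $2C\Delta$ of the best one in the family.

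\subsection{Complexity of better estimates}

In the worst case, no polynomial-time method does substantially better, whether or not it uses a relaxation.

\begin{theorem}\label{th:hard}
Consider the grammar with one unary predicate and one entity, both of the same type. There is a $\delta>0$ such that, for every fixed rational $\gamma\in(0,1]$, it is NP-hard to approximate $\log Z$ within $\delta n^\gamma$ on instances with ratio $n^\gamma$.
\end{theorem}

On these instances, Theorem~\ref{th:main} gives an error of $O(n^\gamma\log^2n)$.

\subsection{Reentrancy}

Petit and Corro propose two extensions for future work: reentrancy, and words that anchor several nodes. A simple case of both is a \emph{shared entity}, which must fill exactly two slots. It can be read as one node with two parents, or as two copies of an entity on one word.

Our objective is concave because each node has a single parent. The entropy of the tag choices then cancels a convex term that comes from the incoming arcs. A second parent doubles this convex term, and the resulting problem is hard.

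\begin{theorem}\label{th:reent}
There are a fixed grammar with shared entities and a $\delta>0$ such that, for every fixed $\gamma>0$, it is NP-hard to approximate $\log Z$ within $\delta n$ on instances with ratio $n^\gamma$.
\end{theorem}

\section{Efficient inference}

We return to grammars without shared entities. Theorem~\ref{th:main} allows arbitrary tag scores, so it still applies after the tags of some words have been fixed. Its estimates can therefore guide a random walk on partial parses, following Sinclair and Jerrum (1989).

\begin{theorem}\label{th:fpras}
Fix a grammar. Given $\varepsilon\in(0,1)$ and an instance of bit length $b$, with ratio $R$ and arbitrary tag scores, a randomized algorithm can perform either of the following tasks in time $n^{O(R\log2R)}\,\mathrm{poly}(b,1/\varepsilon)$:
\begin{enumerate}
\item estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$;
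\item sample an anchored AST within total variation distance $\varepsilon$ of the model.
\end{enumerate}
\end{theorem}

The gradient of $\log Z$ is the vector of tag and arc marginals, which samples estimate. For bounded $R$, the true supervised log-likelihood and its gradient can thus be computed to additive error $\varepsilon$ in randomized polynomial time.

\section{Related work}

\textbf{Graph-based methods.} McDonald and Satta (2007) show that arity constraints make non-projective parsing intractable. Well-typed decoding is also NP-hard for the AM algebra (Groschwitz et al., 2018). Smith and Eisner (2008) and Martins et al.\ (2010) train dependency parsers with variational approximations of the partition function. Our estimate belongs to this family (Wainwright and Jordan, 2008), and comes with a two-sided error bound.

\textbf{Approximate counting.} For structures with $k$ nodes, approximate counting is possible in time $2^{O(k)}\mathrm{poly}(n)$ (Lokshtanov et al., 2021). The base was recently lowered to $2$ for paths (Koana, 2026; Panolan et al., 2026), and to any constant above $2$ for a given tree (Panolan et al., 2026). Our running time has no exponential dependence on $k$.

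The simplest recursive grammar gives weighted Hamiltonian paths. For Hamiltonian cycles with bounded $R$, Barvinok (2015) obtains an approximation within a factor $n^{O(\log n)}$ by comparison with the permanent. Barvinok and Sober\'on (2016) obtain relative error $\varepsilon$ in quasi-polynomial time for any given pattern of bounded degree, when all weights are close to $1$. Dyer et al.\ (1998) give an FPRAS for Hamiltonian cycles in graphs of minimum degree $(1/2+\eta)n$. In such graphs, Cuckler and Kahn (2009) and Joos and Schrodt (2024) use entropy to bound the numbers of Hamiltonian cycles and of copies of a tree, with $e^{o(n)}$ error terms. These works on dense instances fix the pattern. We sum over shapes and tags, and we allow $R$ to grow almost linearly.

\textbf{Proof techniques.} Estimating permanents by scaling goes back to Linial et al.\ (2000). Lemma~\ref{lem:fixed} adapts Radhakrishnan's (1997) proof of Bregman's inequality; see Soules (2003) for weighted forms of that inequality. Lemma~\ref{lem:cov} is a case of the sector-stability method of Alimohammadi et al.\ (2021), which we prove for completeness. Lemma~\ref{lem:lower} is a sampling bound for entropic optimal transport. Like Rigollet and Stromme (2025), it uses the curvature of the dual, but we need dependent samples and a nearly linear dependence on $R$.

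Lemma~\ref{lem:upper} is a mean-field bound in the line of Chatterjee and Dembo (2016), Jain et al.\ (2019) and Eldan (2020). It uses entropic independence (Anari et al., 2022) and the dual form of that property (Carlen and Cordero-Erausquin, 2009). The reduction for Theorem~\ref{th:reent} was suggested by Vontobel's (2013) description of the Bethe approximation through graph covers.

\section{Conclusion}

For a fixed reentrancy-free grammar, concave programming gives the log-partition function within $R$ times logarithmic factors. When $R$ is a power of $n$, no polynomial-time method improves on this in general by more than such factors, unless P${}={}$NP. The guarantee fails once entities can be shared.

These results are asymptotic, and we report no experiments. Our constants grow quickly with the grammar, and so does the number of count vectors. Individual arcs cannot be masked, since this would make $R$ infinite. Finally, the weakly-supervised likelihood has two terms. We treat the normalizer, and make no claim about the sum over the anchorings of a given gold AST.

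\section*{References}
{\small
\begin{list}{}{\leftmargin1em\itemindent-1em\itemsep0pt\parsep1pt}
\item Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong. 2021. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. \emph{STOC}.
\item P. Alimonti and V. Kann. 2000. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.}
\item N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. 2022. Entropic independence: optimal mixing of down-up random walks. \emph{STOC}.
\item S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. \emph{J. ACM}.
\item A. Barvinok. 2015. On testing Hamiltonicity of graphs. \emph{Discrete Math.}
\item A. Barvinok and P. Sober\'on. 2016. Computing the partition function for graph homomorphisms with multiplicities. \emph{J. Combin. Theory A}. arXiv:1410.1842.
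\item E. Carlen and D. Cordero-Erausquin. 2009. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}
\item S. Chatterjee and A. Dembo. 2016. Nonlinear large deviations. \emph{Adv. Math.}
\item C. Corro. 2023. On the inconsistency of separable losses for structured prediction. \emph{EACL}.
\item B. Cuckler and J. Kahn. 2009. Hamiltonian cycles in Dirac graphs. \emph{Combinatorica}.
\item M. Dyer, A. Frieze and M. Jerrum. 1998. Approximately counting Hamilton paths and cycles in dense graphs. \emph{SIAM J. Comput.}
\item G. Egorychev. 1981. The solution of van der Waerden's problem for permanents. \emph{Adv. Math.}
\item R. Eldan. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}.
\item D. Falikman. 1981. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. \emph{Math. Notes}.
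\item J. Groschwitz, M. Lindemann, M. Fowlie, M. Johnson and A. Koller. 2018. AMR dependency parsing with a typed semantic algebra. \emph{ACL}.
\item M. Gr\"otschel, L. Lov\'asz and A. Schrijver. 1988. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item V. Jain, F. Koehler and A. Risteski. 2019. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{STOC}.
\item F. Joos and J. Schrodt. 2024. Counting oriented trees in digraphs with large minimum semidegree. arXiv:2305.15101.
\item T. Koana. 2026. Approximate counting of $k$-paths in $O^*(2^k)$ time. arXiv:2609.26246.
\item T. Koo, A. Globerson, X. Carreras and M. Collins. 2007. Structured prediction models via the matrix-tree theorem. \emph{EMNLP-CoNLL}.
\item N. Linial, A. Samorodnitsky and A. Wigderson. 2000. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica}.
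\item D. Lokshtanov, S. Saurabh and M. Zehavi. 2021. Efficient computation of representative weight functions with applications to parameterized counting. \emph{SODA}.
\item A. Martins, N. Smith, E. Xing, P. Aguiar and M. Figueiredo. 2010. Turbo parsers: dependency parsing by approximate variational inference. \emph{EMNLP}.
\item R. McDonald and G. Satta. 2007. On the complexity of non-projective data-driven dependency parsing. \emph{IWPT}.
\item F. Panolan, S. Saurabh, M. Zehavi and J. Xue. 2026. Counting paths and trees via exterior algebra. arXiv:2609.14682.
\item C. Papadimitriou and M. Yannakakis. 1993. The traveling salesman problem with distances one and two. \emph{Math. Oper. Res.}
\item A. Petit and C. Corro. 2023. On graph-based reentrancy-free semantic parsing. \emph{TACL}. arXiv:2302.07679.
\item J. Radhakrishnan. 1997. An entropy proof of Bregman's theorem. \emph{J. Combin. Theory A}.
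\item P. Rigollet and A. Stromme. 2025. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}
\item A. Sinclair and M. Jerrum. 1989. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}
\item R. Sinkhorn. 1967. Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly}.
\item D. Smith and J. Eisner. 2008. Dependency parsing by belief propagation. \emph{EMNLP}.
\item D. Smith and N. Smith. 2007. Probabilistic models of nonprojective dependency trees. \emph{EMNLP-CoNLL}.
\item G. Soules. 2003. New permanental upper bounds for nonnegative matrices. \emph{Linear Multilinear Algebra}.
\item P. Vontobel. 2013. Counting in graph covers: a combinatorial characterization of the Bethe entropy function. \emph{IEEE Trans. Inform. Theory}.
\item M. Wainwright and M. Jordan. 2008. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}
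\end{list}}

\appendix
\section{Proofs}\label{app}

Until Appendix~\ref{sec:thms}, all tag scores are finite and an admissible vector $c$ is fixed. We discard the tags with $c_e=0$ and the types with $r_t=0$. Let $d\ge1$ bound the number of slots of a tag. We often use the Gibbs variational formula
\[
\log\E_Qe^u=\max_\nu\big(\E_\nu u-\KL(\nu\|Q)\big).
\]

\subsection{Matrix scaling}

For $x\in\mathcal P_c$, let
\[
G(x)=\max_g\sum_{p,a}g_{pa}\log\frac{A_{pa}x_px_a}{g_{pa}},\qquad\Phi(x)=\mu^\top x+H(x)+G(x),
\]
where $g\ge0$ has row sums $x_p$ and column sums $x_a$. The term $\sum_{p,a}g_{pa}\log x_a$ cancels the part of $H(x)$ that comes from items. Thus $\Phi$ is our objective maximized over $g$. It is concave, and its maximum is $\Phi_c^*$.

By Sinkhorn (1967), a positive matrix can be scaled to have any positive row and column sums with equal totals. Hence there are positive numbers $\alpha_p,\beta_a$ such that $\kappa_{pa}=A_{pa}\alpha_p\beta_a$ satisfies
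\begin{equation}\label{eq:scale}
\sum_a\kappa_{pa}x_a=1\quad\text{for all }p,\qquad\sum_px_p\kappa_{pa}=1\quad\text{for all }a.
\end{equation}
We apply the theorem on the support of $x$, and use (\ref{eq:scale}) to define the remaining numbers.

Within each type $t$, put $\bar\alpha=\sum_px_p\alpha_p$ and $\bar\beta=\sum_ax_a\beta_a$, and define
\[
\rho_p=\alpha_p\bar\beta,\qquad\rho_a=\beta_a\bar\alpha,\qquad m_p=R\alpha_p/\bar\alpha,\qquad m_a=R\beta_a/\bar\beta.
\]
Since $1\le A_{pa}\le R$, equation (\ref{eq:scale}) gives $\rho_p,\rho_a\in[1/R,1]$. So the $\alpha_p$ of one type are within a factor $R$ of each other, as are the $\beta_a$. It follows that, within each type,
\begin{gather}
\kappa_{pa}\le\rho_pm_a=\rho_am_p\le\min(m_p,m_a),\qquad\sum_px_pm_p=\sum_ax_am_a=R,\label{eq:avg}\\
\frac1{r_t}\le m_p,m_a\le\frac{R^2}{r_t},\qquad\frac1{R^2r_t}\le\kappa_{pa}\le\frac{R^2}{r_t}.\label{eq:crude}
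\end{gather}
The averages in (\ref{eq:avg}) are what make our bounds nearly linear in $R$.

Let $\ell_x(y)=-\sum_py_p\log\alpha_p-\sum_ay_a\log\beta_a$. For every $y\in\mathcal P_c$,
\begin{equation}\label{eq:dual}
G(y)-\ell_x(y)=\min_{f,h}\Big(\sum_py_pf_p+\sum_ay_ah_a+\sum_{p,a}y_py_a\kappa_{pa}e^{-f_p-h_a}-k\Big).
\end{equation}
Indeed, apply $g\log(B/g)\le B-g$ to $B=y_py_a\kappa_{pa}e^{-f_p-h_a}$. Equality holds when $\kappa_{pa}e^{-f_p-h_a}$ is the scaling for $y$ and $g=B$. In particular, $G(x)=\ell_x(x)$.

Identity (\ref{eq:dual}) also holds type by type, with $r_t$ in place of $k$. By (\ref{eq:crude}), the minimizer just described satisfies $|f_p+h_a|\le4\log R$. The contribution of type $t$ equals $\sum g_{pa}(f_p+h_a)$, so it is at least $-4r_t\log R$.

\subsection{A fixed tagging}

The weight $w(\omega)$ of a wiring $\omega$ is the product of its arc weights. Let $W(X)$ be the total weight of the wirings of $X$, and $W_0(X)$ the total weight of the acyclic ones.

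\begin{lemma}\label{lem:fixed}
Every tagging $X$ satisfies
\[
e^{G(X)-k}\le W(X)\le e^{G(X)-k+O(R\log n)}\qquad\text{and}\qquad W_0(X)\ge e^{-O(\Delta)}W(X).
\]
\end{lemma}

\begin{proof}
Scale at $x=X$ and keep only the selected ports and items. Then $\kappa$ is doubly stochastic within each type, and $w(\omega)=e^{G(X)}\prod_p\kappa_{p,\omega(p)}$. A doubly stochastic matrix of order $r$ has permanent at least $r!/r^r\ge e^{-r}$ (Egorychev, 1981; Falikman, 1981). This proves the lower bound on $W(X)$.

\textbf{Counting cycles.} Let $\cyc(\omega)$ be the number of cycles of $\omega$. We claim that
\begin{equation}\label{eq:cyc}
\sum_\omega2^{\cyc(\omega)}\prod_p\kappa_{p,\omega(p)}\le e^{-k+O(R\log n)}.
\end{equation}
Put $s_p=\max(1,\lfloor1/m_p\rfloor)$, so that $s_p\le n$ and $1/s_p\le2m_p$. Row $p$ is a probability vector with entries at most $1/s_p$. It is therefore a convex combination of uniform distributions on sets of size $s_p$. The left side of (\ref{eq:cyc}) is linear in each row, so we may assume that row $p$ is uniform on a set $N_p$ of that size.

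Consider the wirings with $\omega(p)\in N_p$ for all $p$, assuming that one exists. Draw one with probability proportional to $2^{\cyc(\omega)}$. The logarithm of the normalizing sum is the entropy of $\omega$ plus $(\log2)\,\E\cyc(\omega)$.

Reveal $\omega$ port by port, in a uniformly random order. Let $D_p$ be the number of unused items of $N_p$ when $p$ is reached. At most one of them closes a cycle, namely the current topmost ancestor of the word of $p$. The entropy of this step, plus $\log2$ times the probability of closing a cycle, is thus at most $\log(D_p+1)$. For each fixed $\omega$, the number $D_p$ is uniform on $\{1,\dots,s_p\}$. So the logarithm of the left side of (\ref{eq:cyc}) is at most
\[
\sum_p\Big(\frac{\log((s_p+1)!)}{s_p}-\log s_p\Big)\le-k+O(\log n)\sum_pm_p.
\]
With (\ref{eq:avg}), this proves (\ref{eq:cyc}) and the upper bound on $W(X)$. By Markov's inequality, wirings with $O(R\log n)$ cycles carry at least half of $W(X)$. We now turn each such wiring into a tree.

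\textbf{Merging cycles.} We use Foata's encoding of cycles by their minima. For each type $t$, take the cycles whose smallest word has type $t$, and let $i_1>\dots>i_j$ be these smallest words. Give $i_{l+1}$ to the port that held $i_l$, with indices modulo $j$. This respects types and produces one cycle. Reading that cycle from $i_1$, the successive record minima are $i_1,\dots,i_j$. The operation can therefore be undone once $i_1$ is known. In total it changes $O(R\log n)$ arcs, is $n^{O(1)}$-to-one, and leaves at most one cycle per type.

\textbf{Removing the last cycles.} Say that type $t'$ follows type $t$ if a tag in use has type $t$ and a slot of type $t'$. Since $c$ is admissible, every type in use can be reached from $t_0$. Choose a shortest chain $t_0,\dots,t_j$ ending at the type of a word that lies on a cycle. We construct words $b_l$ of type $t_l$, each reachable from the root when it is constructed. Let $b_0$ be the word in the root port.

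For $l<j$, choose a word $v$ of type $t_l$ with a slot of type $t_{l+1}$. By minimality, $v$ is not on a cycle. If $v$ is not reachable from the root, exchange the ports that hold $v$ and $b_l$. This makes $v$ reachable and leaves the cycles unchanged. Let $b_{l+1}$ be the child of $v$ in the chosen slot. Finally, exchange $b_j$ with a word of type $t_j$ on a cycle. This opens that cycle and attaches it to the root, without creating another.

Thus $O(1)$ exchanges remove all remaining cycles. The whole map is $n^{O(1)}$-to-one and loses a factor of at most $R^{O(R\log n)}$ in weight, which proves the bound on $W_0(X)$.
\end{proof}

If we omit the factor $2^{\cyc}$, the proof of the bounds on $W(X)$ uses no property of the grammar. It estimates the permanent of any matrix of order at most $n$ with entries in $[1,R]$, within a factor $e^{O(R\log n)}$.

\subsection{Lower bound on the sum over taggings}

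Write $F(X)=\mu^\top X+G(X)$.

\begin{lemma}\label{lem:cov}
Let $X$ be a random tagging with counts $c$ and probability proportional to $\prod_{i,e}w_{ie}^{X_{ie}}$, where all $w_{ie}>0$. Let $x=\E X$. Then, for $a$ and $b$ ranging over items and ports, and for all real $z_a$,
\[
\sum_b|\Cov(X_a,X_b)|\le Cx_a,\qquad\Var\Big(\sum_az_aX_a\Big)\le C\sum_az_a^2x_a.
\]
The vector $c$ need not be admissible. In particular, the bounds also hold, with the conditional means, after conditioning on the tag of one word.
\end{lemma}

\begin{proof}
Number the tags, including $\emptyset$, from $1$ to $q$, and set $\eta=\pi/2^{q+1}$. First take nonzero complex weights with $|\arg w_{ie}|<\eta$. Let $P_j(y_{j+1},\dots,y_q)$ be the coefficient of $y_1^{c_1}\cdots y_j^{c_j}$ in $\prod_i\sum_ew_{ie}y_e$. We show by induction on $j<q$ that $P_j$ has no zero whose coordinates are not all zero and lie in a closed sector of angle $\pi-2^{j+1}\eta$.

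For $j=0$, the terms of each factor lie in a sector of angle less than $\pi$, and are not all zero. For the inductive step, fix $y_{j+2},\dots,y_q$, not all zero, in a sector of angle $\pi-2^{j+2}\eta$. The homogeneous polynomial $P_j$ has full degree in $y_{j+1}$, because $P_j(1,0,\dots,0)\ne0$. It does not vanish for $y_{j+1}$ in that sector widened by $2^{j+1}\eta$ on both sides, which is a closed half-plane containing $0$. By the Gauss--Lucas theorem, its derivative of order $c_{j+1}$ does not vanish at $0$. This completes the induction. The case $j=q-1$ shows that the normalizing sum is nonzero.

Now take positive weights, an item $a$ with $x_a>0$, and signs $s_b$ for the items. Let $\xi(z)$ be the marginal of $a$ when each $w_b$ is replaced by $w_be^{zs_b}$. This function is holomorphic for $|z|<\eta$. It is never zero, by the result above applied to the other words. It is never a negative real number either, since multiplying $w_a$ by $(\xi-1)/\xi>0$ would then make the normalizing sum vanish. So $\sqrt\xi$ has positive real part, and Carath\'eodory's inequality gives $|\xi'(0)|\le4\xi(0)/\eta$.

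Since $\xi'(0)=\sum_bs_b\Cov(X_a,X_b)$, the first bound holds for items. It extends to ports, because each port has the indicator of its item or is constant. The second bound follows from $2|z_az_b|\le z_a^2+z_b^2$.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\log\sum_Xe^{F(X)}\ge\Phi_c^*-O(R\log2R+\log n)$.
\end{lemma}

\begin{proof}
By concavity, it suffices to prove the bound with $\Phi(x)$ in place of $\Phi_c^*$, for every $x$ in the relative interior of $\mathcal P_c$. Let $Q$ be the distribution of maximum entropy on taggings with mean $x$. It has the form in Lemma~\ref{lem:cov} (Wainwright and Jordan, 2008, Chapter 3). As $\log\sum_Xe^{F(X)}\ge\E_QF+H(Q)$, we need lower bounds on $H(Q)$ and $\E_QG$.

\textbf{Entropy.} Scale the weights $w$ so that $w\in\mathcal P_c$, which does not change $Q$. Let $P$ be the probability that independent tags drawn from the rows of $w$ have counts $c$. Repeating column $e$ of $w$ a total of $c_e$ times, divided by $c_e$, gives a doubly stochastic matrix. Its permanent is $P\prod_ec_e!/c_e^{c_e}$ and is at least $e^{-n}$. Hence $P\ge n^{-O(1)}$, and
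\[
H(Q)=-\sum_{i,e}x_{ie}\log w_{ie}+\log P\ge H(x)-O(\log n).
\]

\textbf{A pointwise bound.} Scale at $x$. Fix one type, of mass $r$, and restrict all sums to it. Let $U$ be its contribution to $G(X)-\ell_x(X)$. Since $\E\ell_x(X)=G(x)$, it remains to show that $\E U\ge-O(R\log2R)$. Put
\[
s_p=\sum_a\kappa_{pa}(X_a-x_a),\qquad s_a=\sum_p\kappa_{pa}(X_p-x_p),\qquad S=\sum_pX_ps_p.
\]
Split $s_p=s_p'+s_p''$ into the terms with $m_a\le1$ and those with $m_a>1$. Split $s_a$ in the same way according to $m_p$. Let
\[
N=\sum_pX_p\Big(\frac{(s_p')^2}{\rho_p}+|s_p''|\Big)+\sum_aX_a\Big(\frac{(s_a')^2}{\rho_a}+|s_a''|\Big).
\]

Take the minimizer $(f,h)$ of (\ref{eq:dual}) at $y=X$, and let $L=2+4\log R$. For $|z|\le4\log R$ we have $e^{-z}\ge1-z+z^2/(2+|z|)\ge1-z+z^2/L$. Together with $\kappa_{pa}\ge\alpha_p\beta_a$, this gives
\begin{equation}\label{eq:quad}
U\ge S-\sum_pX_ps_pf_p-\sum_aX_as_ah_a+\frac1L\sum_{p,a}X_pX_a\alpha_p\beta_a(f_p+h_a)^2.
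\end{equation}
Shift $f$ and $h$ by opposite constants so that their means, under the weights $X_p\alpha_p$ and $X_a\beta_a$, agree. Averaging the bound $|f_p+h_a|\le4\log R$ then shows that $|f_p|,|h_a|\le6\log R\le2L$. Set $\hat\alpha=\sum_pX_p\alpha_p$ and $\hat\beta=\sum_aX_a\beta_a$. The cross term in the last sum of (\ref{eq:quad}) is now nonnegative, so that sum is at least
\[
\hat\beta\sum_pX_p\alpha_pf_p^2+\hat\alpha\sum_aX_a\beta_ah_a^2.
\]

Let $\mathcal B$ be the event that $\hat\alpha<\bar\alpha/2$ or $\hat\beta<\bar\beta/2$. Outside $\mathcal B$, we have $\hat\beta\alpha_p\ge\rho_p/2$ and $\hat\alpha\beta_a\ge\rho_a/2$. Completing the squares for the terms $s'$, and using $|f|,|h|\le2L$ for the terms $s''$, gives $U\ge S-2LN$. On $\mathcal B$, we use $U\ge-4r\log R$ and $S\le r+N$. In both cases,
\begin{equation}\label{eq:point}
U\ge S-2LN-Lr\,\mathbf 1_{\mathcal B}.
\end{equation}

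\textbf{Expectations.} Write $\sigma_{pa}=\Cov(X_p,X_a)$. By (\ref{eq:avg}) and Lemma~\ref{lem:cov},
\[
|\E S|=\Big|\sum_{p,a}\kappa_{pa}\sigma_{pa}\Big|\le\sum_am_a\sum_p|\sigma_{pa}|\le CR.
\]
As $\beta_a\le R\bar\beta/r$, Lemma~\ref{lem:cov} also gives $\Var\hat\beta\le CR\bar\beta^2/r$, and likewise for $\hat\alpha$. By Chebyshev's inequality, $\mathcal B$ has probability at most $CR/r$.

We now bound $\E N$. For the terms with $m_a>1$, equation (\ref{eq:scale}) gives
\[
\E\sum_pX_p|s_p''|\le\sum_{a:\,m_a>1}\sum_p\kappa_{pa}(2x_px_a+|\sigma_{pa}|)\le\sum_{a:\,m_a>1}(2+Cm_a)x_a\le CR.
\]
For the other terms, condition on $X_p=1$. The mean of $X_a$ moves by $\sigma_{pa}/x_p$, and the absolute values of these shifts sum to at most $C$. We bound the conditional variance of $s_p'$ by Lemma~\ref{lem:cov}, and its squared conditional mean by Cauchy--Schwarz. This yields
\[
\E[X_p(s_p')^2]\le C\sum_{a:\,m_a\le1}\kappa_{pa}^2(x_px_a+|\sigma_{pa}|).
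\]
In this sum $\kappa_{pa}/\rho_p\le m_a$ and $\kappa_{pa}\le1$. Therefore
\[
\E\sum_pX_p\frac{(s_p')^2}{\rho_p}\le C\sum_am_a\Big(x_a+\sum_p|\sigma_{pa}|\Big)\le CR.
\]
Exchanging ports and items bounds the other half of $N$. So $\E N\le CR$, and (\ref{eq:point}) gives $\E U\ge-CLR$.
\end{proof}

\subsection{Upper bound on the sum over taggings}

\begin{lemma}\label{lem:upper}
We have $\log\sum_Xe^{F(X)}\le\Phi_c^*+O(\Delta)$.
\end{lemma}

\begin{proof}
For a distribution $\nu$ on taggings, let $x^\nu$ be its mean and let $D(\nu)=H(x^\nu)-H(\nu)$. This is the divergence of $\nu$ from the product of its word marginals, so $0\le D(\nu)\le Cn$.

\textbf{A penalized distribution.} Let $K\ge1$ be a parameter that we choose at the end. Let $Q$ maximize
\[
V(\nu)=\E_\nu F+H(\nu)-K\log\big(1+D(\nu)/K\big).
\]
Comparison with the distribution proportional to $e^F$ gives
\begin{equation}\label{eq:pen}
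\log\sum_Xe^{F(X)}\le\E_QF+H(Q)+O(K\log n).
\end{equation}
From now on, $x=x^Q$, $D=D(Q)$, and expectations are under $Q$.

The penalty is concave in $D(\nu)$, with slope $\theta=K/(K+D)$ at $D$. It lies below its tangent there, so $Q$ also maximizes
\[
J(\nu)=\E_\nu F+H(\nu)-\theta D(\nu)=\E_\nu F+(1+\theta)H(\nu)-\theta H(x^\nu).
\]
Restrict $\nu$ to the support of $Q$. Then $Q$ is an interior maximizer, and the first-order terms of $J$ vanish there. Writing $x_i$ for row $i$ of $x$, we obtain the exact identity
\[
J(\nu)-J(Q)=-(1+\theta)\KL(\nu\|Q)+\theta\sum_i\KL(x_i^\nu\|x_i).
\]
Hence $\sum_i\KL(x_i^\nu\|x_i)\le\Lambda\KL(\nu\|Q)$, where $\Lambda=2+D/K$. If each $z_i$ is a function of the tag of word $i$, the variational formula now gives
\begin{equation}\label{eq:bl}
\log\E\,e^{\sum_iz_i}\le\frac1\Lambda\sum_i\log\E\,e^{\Lambda z_i}.
\end{equation}

\textbf{Moments.} Scale at $x$. Call an item \emph{light} if $\Lambda m_a\le1$, and \emph{heavy} otherwise. For an item $a$ on word $j$, let $Y_a^<$ be the sum of $\kappa_{pa}(X_p-x_p)$ over the ports on words before $j$. Define $Y_a^>$ in the same way for the words after $j$.

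Each word contributes to $Y_a^<$ a centered version of a variable with values in $[0,dm_a]$. By (\ref{eq:scale}), the means of these variables sum to at most $1$. Their variances therefore sum to at most $dm_a$. For light $a$, we apply (\ref{eq:bl}) and the inequality $e^z\le1+z+Cz^2$ for $|z|\le d$. This gives $\log\E\exp(\pm Y_a^<)\le C\Lambda m_a$. Since $y^2+y^8\le C(\cosh y-1)$, we get
\begin{equation}\label{eq:mom}
\E Y_a^<=0,\qquad\E\big[(Y_a^<)^2+(Y_a^<)^8\big]\le C\Lambda m_a.
\end{equation}
The same holds for $Y_a^>$.

\textbf{Bounding $\E G$.} Take $f=0$ and $h_a=\log\sum_pX_p\kappa_{pa}$ in (\ref{eq:dual}). Then
\[
G(X)-\ell_x(X)\le\sum_aX_ah_a.
\]
By (\ref{eq:crude}), we always have $h_a\le2\log R$. By (\ref{eq:avg}), the heavy items have total mass $O(\Lambda R)$ under $x$. They thus contribute at most $O(\Lambda R\log R)$ in expectation.

For light items, let $\psi(y)=1+y+y^2\ge3/4$. We have $1+y+y'\le\psi(y)\psi(y')$. Indeed, with $u=y+y'$ and $v=yy'\le u^2/4$, the difference is $(v+u/2)^2+3u^2/4-v\ge0$. The ports on the word of $a$ add at most $dm_a$, and the root port is constant. So
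\[
h_a\le\log(1+Y_a^<+Y_a^>+dm_a)\le\log\psi(Y_a^<)+\log\psi(Y_a^>)+2dm_a.
\]
The last term contributes $O(R)$ in expectation.

Reveal the tags from left to right, and let $Q_j$ be the conditional distribution of the tag of word $j$. The chain rule gives $\sum_j\E\KL(Q_j\|x_j)=D$. When word $j$ is reached, $Y_a^<$ is known for all its items. The variational formula and $\log z\le z-1$ give
\[
4\sum_aQ_j(a)\log\psi(Y_a^<)\le\KL(Q_j\|x_j)+\sum_ax_a\big(\psi(Y_a^<)^4-1\big),
\]
where both sums run over the light items of word $j$. We have $\psi(y)^4-1\le4y+C(y^2+y^8)$. Take expectations, sum over $j$, and apply (\ref{eq:mom}) and (\ref{eq:avg}). The result is
\[
\E\sum_{a\text{ light}}X_a\log\psi(Y_a^<)\le D/4+O(\Lambda R).
\]
Revealing the tags from right to left gives the same bound for $Y_a^>$. Altogether, for a constant $C_0\ge1$ that does not depend on $K$,
\[
\E G(X)\le G(x)+D/2+C_0\Lambda R\log2R.
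\]
Choose $K=2C_0R\log2R$. The last term becomes $K+D/2$. Since $H(Q)=H(x)-D$, we conclude that $\E F+H(Q)\le\Phi(x)+K$. The lemma follows from (\ref{eq:pen}).
\end{proof}

\subsection{Proofs of the theorems}\label{sec:thms}

\begin{proof}[Proof: Theorem~\ref{th:main}]
The anchored ASTs with counts $c$ have total weight $Z_c=\sum_Xe^{\mu^\top X}W_0(X)$. Lemmas~\ref{lem:fixed}, \ref{lem:lower} and \ref{lem:upper} give
\[
e^{-C\Delta}\,e^{\Phi_c^*-k}\le Z_c\le e^{C\Delta}\,e^{\Phi_c^*-k}.
\]
The constant does not depend on $\mu$, so we may let any set of tag scores tend to $-\infty$. By compactness, $\Phi_c^*$ then tends to the maximum over the corresponding face, or to $-\infty$ if this face is empty. Summing over $c$ proves the theorem.
\end{proof}

\begin{proof}[Proof: Theorem~\ref{th:hard}]
The traveling salesman problem with distances $1$ and $2$ is APX-hard even when the edges of length $1$ form a graph of degree at most some constant $d_0$ (Papadimitriou and Yannakakis, 1993; Arora et al., 1998). For such a graph on $M$ vertices, let $j^*$ be the least number of consecutive non-adjacent pairs in an ordering of the vertices. The optimal tour has length $M+j^*$ or $M+j^*+1$. So it is NP-hard to approximate $j^*$ within $\delta_0M$, for some $\delta_0>0$.

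Let $B\ge2$ be a constant integer, $R=BM$ and $n=\lceil R^{1/\gamma}\rceil$. We use tag scores $0$ and $-\infty$ to force one word per vertex to be tagged, and all other words to take $\emptyset$. Arcs along edges of the graph have weight $R$, and all other arcs have weight $1$. The anchored ASTs correspond to the orderings. An ordering with $j$ non-adjacent pairs has weight $R^{M-1-j}$.

There are at most $M^{j+1}(2d_0)^M$ such orderings. Conversely, permuting the $j^*+1$ paths of an optimal ordering gives $(j^*+1)!\ge M^{j^*}e^{-M}$ optimal orderings. Hence
\[
\log Z=(M-1)\log R-j^*\log B+O(M),
\]
where the implied constant does not depend on $B$. For large $B$, an estimate of $\log Z$ within $M$ gives $j^*$ within $\delta_0M$. Since $R\le n^\gamma\le2BM$, we can take $\delta=1/(2B)$. Rounding the arc scores down to multiples of $1/n$ changes $\log Z$ by at most $1$.
\end{proof}

\begin{proof}[Proof: Theorem~\ref{th:reent}]
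For some $\delta_0>0$, it is NP-hard to approximate the maximum cut size $\mathrm{OPT}$ of a cubic graph on $M$ vertices within $\delta_0M$ (Alimonti and Kann, 2000). Given such a graph, color it properly with four colors by the greedy algorithm.

\textbf{Construction.} The grammar has one type per color, and a chain type. It has one ordinary entity of the chain type, and one shared entity for each color and bit. For each pair of distinct colors and each pair of bits, it has a predicate of the chain type. This predicate has one chain slot and four slots of each of its two colors.

Let $N=M^{\lceil2/\gamma\rceil}$. We create words as follows, using scores $-\infty$ to forbid all other tags.
\begin{itemize}
\item Each edge $uv$ has $N$ words. Each takes a predicate with the colors of $u$ and $v$, and thereby chooses a bit for $u$ and a bit for $v$. It scores $1$ if these bits differ, and $0$ otherwise.
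\item Each vertex $v$ has $6N$ words. Each takes a shared entity of the color of $v$, with either bit and score $0$.
\item One word takes the ordinary entity, with score $0$.
\end{itemize}
Thus $n=15NM/2+1$. Replace each shared entity by two copies. Each colored port and each copy has a \emph{class}, consisting of its vertex and its bit. There are $J=2M$ classes. Each vertex has $12N$ ports and $12N$ copies, and we put $r=12NM$. An arc has weight $R=J^2$ if its two ends have the same class, and weight $1$ otherwise. For large $M$ we have $R\le n^\gamma$. We can round the scores as before, changing $\log Z$ by $O(1)$.

The predicates form a chain, in one of $(3NM/2)!$ orders. Distinguishing the copies counts each structure $2^{6NM}$ times. Set
\[
Z_0=(3NM/2)!\;2^{-6NM}R^r\,((12N)!)^M.
\]
Choosing all bits according to a maximum cut shows that $\log(Z/Z_0)\ge N\cdot\mathrm{OPT}$.

\textbf{Upper bound.} Fix a tagging, and let $p_j$ be the number of ports in class $j$. Let $x_v$ and $x_v'$ be the fractions of the ports and of the copies of $v$ that have bit $1$, and put $y_v=|x_v-x_v'|$. Every bijection from colored ports to copies has at least $D_0=12N\sum_vy_v$ arcs between different classes.

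At most $\binom rDJ^D\prod_jp_j!$ bijections have exactly $D$ such arcs. Indeed, we can choose the $D$ copies involved, then the classes of their ports, and then a bijection for each class. The total weight of the bijections is therefore at most
\[
R^r\prod_jp_j!\sum_{D\ge D_0}\binom rDJ^{-D}\le R^r\Big(\prod_jp_j!\Big)J^{-D_0/2}(1+J^{-1/2})^r.
\]

Let $h$ be the binary entropy function, and put $\Sigma=\sum_vh(x_v)$. Group the taggings by the tag counts among the words of each edge and of each vertex. There are $N^{O(M)}$ groups. Within a group, the following bounds hold.
\begin{itemize}
\item By Stirling's formula, $\prod_jp_j!=((12N)!)^M\exp(-12N\Sigma+O(M\log N))$.
\item The edge words can be tagged in at most $\exp(3N\Sigma)$ ways, by subadditivity and concavity of entropy.
\item The vertex words can be tagged in at most $\exp(6N\Sigma+6N\sum_vh(y_v))$ ways, since $h(x_v')\le h(x_v)+h(y_v)$.
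\item Rounding each $x_v$ to the nearest bit shows that the tag score is at most $N\cdot\mathrm{OPT}+3N\sum_v\min(x_v,1-x_v)$. This is at most $N\cdot\mathrm{OPT}+3N\Sigma$.
\end{itemize}
The multiples of $\Sigma$ cancel. Moreover, $h(y)-y\log J\le\log(1+1/J)$, so the factor $J^{-D_0/2}$ absorbs the terms $h(y_v)$ up to $O(N)$. It follows that
\[
\log(Z/Z_0)=N\cdot\mathrm{OPT}+O(N\sqrt M+M\log N)=N\cdot\mathrm{OPT}+o(NM).
\]
For large $M$, an estimate of $\log Z$ within $\delta_0n/8$ thus gives $\mathrm{OPT}$ within $\delta_0M$.
\end{proof}

\begin{proof}[Proof: Theorem~\ref{th:fpras}]
Consider the decision tree that chooses an admissible $c$, then the tags word by word, and then the items port by port. It has depth at most $h=2n+1$, and each node has polynomially many children. Its leaves are all the wirings, including those with cycles, with weights $e^{\mu^\top X}w(\omega)$. The \emph{mass} of a node is the total weight of the leaves below it. We delete the nodes of mass zero, which are recognized by testing a transportation problem for feasibility.

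Every mass can be estimated in polynomial time within a factor $\Gamma=e^{O(\Delta)}$. For a partial tagging, we forbid the excluded tags and use the proof of Theorem~\ref{th:main}, which applies equally with $W$ in place of $W_0$. For a partial wiring, the mass is a known weight times a product of permanents, and we use the remark after Lemma~\ref{lem:fixed}. At a leaf, we compute the weight to relative error $\varepsilon/10$.

Give the edge above each node a weight equal to that node's estimate, and run the lazy random walk with these edge weights. The edges in the subtree of a node, together with the edge above it, weigh at most $h\Gamma^2$ times that edge. For any function $u$ on nodes, apply Cauchy--Schwarz to $u(v)-u(\mathrm{root})$ along the path from the root to $v$. This bounds the stationary variance of $u$ by $O(h^2\Gamma^2)$ times its Dirichlet form. The spectral gap is therefore $\Omega(h^{-2}\Gamma^{-2})$.

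The root has stationary probability at least $1/(2h\Gamma^2)$. Started there, the walk is within total variation distance $\eta$ of stationarity after $\mathrm{poly}(n,\Gamma)\log(2/\eta)$ steps. The stationary probability of a leaf is proportional to its computed weight. By Lemma~\ref{lem:fixed}, the acyclic leaves have total stationary probability at least $e^{-O(\Delta)}$.

To sample, we repeat the walk until it ends at an acyclic leaf, for at most $e^{O(\Delta)}\log(2/\varepsilon)$ runs. To estimate $Z$, we estimate the stationary probability of the acyclic leaves and that of the root. Up to a factor $1\pm\varepsilon/10$, their ratio is $Z$ divided by the known total weight of the edges at the root. For both tasks, it suffices to take $\eta=\varepsilon e^{-O(\Delta)}$ and $e^{O(\Delta)}\varepsilon^{-2}$ independent runs. Finally, $e^{O(\Delta)}=n^{O(R\log2R)}$.
\end{proof}

\end{document}
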